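\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\U{\mathbb{U}}\def\R{\mathbb{R}}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\K{\mathbb{K}}\def\A{\mathbb{A}}
\def\F{\mathcal{F}}\def\d{\mathrm{d}}\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{\textbf{Optimal feedback controls for SPDEs with fully local monotone coefficients: Borel and non-convex costs under dissipativity and non-degenerate noise}}
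\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that optimal feedback controls exist for stochastic partial differential equations with fully local monotone coefficients when the running and terminal state costs are arbitrary non-negative Borel functions. We assume that the drift is strongly dissipative and that the noise is non-degenerate and not much smoother than the controls. The noise may be multiplicative, and the controls need not lie in its range. For the linear equation our restriction on the smoothness of the noise is necessary. In compact classes of Lipschitz feedbacks the result holds on the given stochastic basis, for weakly lower semicontinuous control costs. For bounded controls we also obtain a Borel feedback, with a probabilistically weak closed-loop solution, that is optimal among all adapted controls. Here convexity is replaced by an extreme point condition, which covers on--off controls and sparsity costs. Applications include the one-dimensional Burgers, $p$-Laplace and porous medium equations and the two-dimensional Cahn--Hilliard and Navier--Stokes equations.
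\end{abstract}

\section{Introduction}

Let $\V$ be a separable reflexive Banach space, densely and compactly embedded in a separable Hilbert space $\H$, so that
$$\V\subset\H\subset\V^*$$
is a Gelfand triple. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $\H$, and $\langle\cdot,\cdot\rangle$ for the duality between $\V^*$ and $\V$. A stochastic basis consists of a filtered probability space $(\Omega,\F,\{\F_t\},\P)$ with the usual conditions and a cylindrical Wiener process $W$ on a separable Hilbert space $\U$. The Hilbert--Schmidt operators from $\U$ to $\H$ form the space $L_2(\U,\H)$.

Fix $T>0$ and $x_0\in\H$. To a feedback $\Phi:[0,T]\times\H\to\H$ we associate the equation
\begin{equation}\label{state}
\d X_\Phi(t)=[A(t,X_\Phi(t))+\Phi(t,X_\Phi(t))]\,\d t+B(t,X_\Phi(t))\,\d W(t),\qquad X_\Phi(0)=x_0,
\end{equation}
where $A$ is fully local monotone, and the cost
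\begin{equation}\label{cost}
J(\Phi)=\E\bigg[\int_0^T\big[f(t,X_\Phi(t))+g(\Phi(t,X_\Phi(t)))\big]\d t+h(X_\Phi(T))\bigg].
\end{equation}
Problem $(\mathcal P)$ asks for a minimizer of $J$ in a class $\mathcal U$ of feedbacks.

For uniformly Lipschitz feedbacks this problem was studied by Lisei (2002) for the Navier--Stokes equations and by Coayla-Teran et al.\ (2020) for locally monotone equations. The work closest to ours is Zong (2025), which uses the well-posedness theory of R\"ockner, Shang and Zhang (2024). Its main result, Theorem 4.6, asserts existence for fully local monotone coefficients under three restrictions. The feedbacks are uniformly Lipschitz in $(t,x)$. The costs $f,h$ are lower semicontinuous for the norm of $\V$. The functional $\int_0^Tg(u)\,\d t$ is weakly lower semicontinuous, which forces $g$ to be convex. Existence results for open-loop controls of dissipative equations rely on similar properties: Brze\'zniak and Serrano (2013) use semicontinuous costs and relaxed controls, and Kapustyan et al.\ (2026) use quadratic costs.

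Our aim is to show that noise can take the place of these restrictions. Let $\H_r$ be the Hilbert scale of a self-adjoint operator with compact inverse. Hypothesis \ref{hN} below asks that $A$ dissipate the $q$-th power of the $\H_1$-norm of differences, with $q\ge2$, and that the range of $B$ contain $\H_\gamma$. The controls take values in $\H_s$, where $0\le s\le\gamma$ and
\begin{equation}\label{gap}
2(\gamma-s)<\theta:=2-\frac{(1+s)(q-2)}{q-1}.
\end{equation}
For $q=2$ this says $\gamma<s+1$. We prove the following.
\begin{itemize}
\item Under Hypothesis \ref{hN}, and with Zong's assumption on $g$, problem $(\mathcal P)$ has a solution for \emph{all} Borel $f,h\ge0$. This holds on the given stochastic basis, for every compact class of feedbacks that are measurable in $t$ and uniformly Lipschitz in $x$. Zong's class is one of these, with $s=0$ (Theorem \ref{main1}(ii)).
\item Under Hypothesis \ref{hN}, for a bounded control set and a bounded $g$ satisfying an extreme point condition, some Borel feedback is optimal among \emph{all} adapted controls. Again $f,h\ge0$ are only Borel. The control set need not be convex, and $g$ need not be convex or weakly lower semicontinuous. The closed-loop equation is solved in the probabilistically weak sense, and we do not claim uniqueness for it (Theorem \ref{main2}).
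\item For the linear equation, both statements fail when $\gamma\ge s+1$ (Proposition \ref{sharp}).
\end{itemize}
Some additional hypothesis is unavoidable, even for the costs considered by Zong. Proposition \ref{false} shows that Theorem 4.6 of Zong (2025) is not correct as stated: it can fail for $B=0$ and a running cost that is continuous on $\V$. Theorem \ref{main1}(i) gives a corrected version that does not need Hypothesis \ref{hN}.

There are two established ways of using noise in existence proofs. The first is Girsanov's theorem, as in Bene\v s (1971), Davis (1973) and Fuhrman and Tessitore (2002). It requires controls in the range of $B$, that is, $s=\gamma$. When $s<\gamma$, the path laws for different controls can be mutually singular. The second is to solve the Hamilton--Jacobi--Bellman equation through gradient estimates for the uncontrolled semigroup; see Da Prato and Debussche (2000), Cerrai (2001) and Chapter 4 of Fabbri et al.\ (2017). This allows measurable data for semilinear equations, and for an Ornstein--Uhlenbeck semigroup it leads to the same threshold $\gamma<s+1$. Our drift may be non-differentiable and degenerate, and we use no gradient estimate.

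The proof has two steps. First, a coupling shows that convergence in law of controlled solutions implies convergence in total variation at each positive time. The coupling borrows the finite-time change of measure of Wang (2007), the low-mode feedback of Glatt-Holtz, Mattingly and Richards (2017), and the growing frequency cut-off of Lebeau and Robbiano (1995). Second, we use this convergence to show that extreme flows of marginal laws come only from non-randomized feedbacks. For elliptic diffusions in finite dimensions, such a description of extreme points goes back to Borkar and Ghosh (1990). Our argument splits a time-discretized control in two and needs no uniqueness for the closed-loop equation.

Section 2 lists the hypotheses. Section 3 treats well-posedness and stability for random controls. Section 4 contains the convergence results and the two existence theorems. Section 5 gives examples and counterexamples.

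\section{Preliminaries}

The maps $A:[0,T]\times\V\to\V^*$ and $B:[0,T]\times\V\to L_2(\U,\H)$ are Borel. Fix $\beta>1$, $\zeta\ge0$, $c_0,C_0>0$ and $f_A,g_B\in L^1(0,T;\R_+)$, and put
$$\rho(u)=C_0(1+\|u\|_\V^\beta)(1+|u|^\zeta),\qquad K(t,u,v)=f_A(t)+\rho(u)+\rho(v).$$
The next two hypotheses are in force throughout. After enlarging constants, they follow from those of Zong (2025).

\begin{hypothesis}\label{hA}
For a.e.\ $t$ and all $u,v,w\in\V$:
\begin{itemize}
\item[(A.1)] $\lambda\mapsto\langle A(t,u+\lambda v),w\rangle$ is continuous on $\R$;
\item[(A.2)] $2\langle A(t,u)-A(t,v),u-v\rangle\le K(t,u,v)|u-v|^2$;
\item[(A.3)] $2\langle A(t,u),u\rangle\le f_A(t)(1+|u|^2)-c_0\|u\|_\V^\beta$;
\item[(A.4)] $\|A(t,u)\|_{\V^*}^{\beta/(\beta-1)}\le(f_A(t)+C_0\|u\|_\V^\beta)(1+|u|^\zeta)$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hB}
For a.e.\ $t$ and all $u,v\in\V$:
\begin{itemize}
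\item[(B.1)] $\|B(t,u)-B(t,v)\|_{L_2}^2\le K(t,u,v)|u-v|^2$;
\item[(B.2)] $B(t,\cdot)$ is continuous on $\V$ for the norm of $\H$;
\item[(B.3)] $\|B(t,u)\|_{L_2}^2\le g_B(t)(1+|u|^2)$.
\end{itemize}
\end{hypothesis}

Let $\{e_k\}$ be an orthonormal basis of $\H$, and let $\Lambda e_k=\ell_ke_k$ with $1\le\ell_k\uparrow\infty$. For $r\ge0$ set $\H_r=D(\Lambda^r)$ and $|x|_r=|\Lambda^rx|$. We fix $s\ge0$, the smoothness of the controls. The following hypothesis is assumed only where stated.

\begin{hypothesis}\label{hN}
There are $q\ge2$, $\gamma\ge s$ and $c_1>0$ such that \eqref{gap} holds and:
\begin{itemize}
\item[(N.1)] (Dissipativity). $\V\subset\H_1$, and for a.e.\ $t$ and all $u,v\in\V$,
$$2\langle A(t,u)-A(t,v),u-v\rangle\le K(t,u,v)|u-v|^2-c_1|u-v|_1^q.$$
\item[(N.2)] (Non-degeneracy). There are bounded operators $B^-(t,u):\H_\gamma\to\U$, strongly Borel in $(t,u)$, such that $B(t,u)B^-(t,u)z=z$ for $z\in\H_\gamma$. For each $R$, their norms are bounded on $\{(t,u):|u|\le R\}$.
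\end{itemize}
\end{hypothesis}

Fix $L\ge1$. Let $\mathcal L$ be the set of Borel maps $\Phi:[0,T]\times\H\to\H_s$ such that
\begin{equation}\label{classL}
|\Phi(t,x)|_s\le L(1+|x|),\qquad|\Phi(t,x)-\Phi(t,y)|\le L|x-y|.
\end{equation}
We write $\Phi_n\rightharpoonup\Phi$ if $\Phi_n(\cdot,x)\to\Phi(\cdot,x)$ weakly in $L^2(0,T;\H)$ for every $x\in\H$.

\begin{hypothesis}\label{hC}
The class $\mathcal U\subset\mathcal L$ is non-empty, and every sequence in $\mathcal U$ has a subsequence converging in this sense to an element of $\mathcal U$.
\end{hypothesis}

\begin{remark}
The class $\mathcal L$ itself qualifies. Indeed, extract weak limits $\Phi(\cdot,x)$ for $x$ in a countable dense set. The constraints \eqref{classL} are closed and convex, so the limits satisfy them outside one null set of times. Put $\Phi=0$ at those times and extend in $x$ by continuity.

The class of Zong (2025) qualifies with $s=0$ and $L$ large. Its members are uniformly Lipschitz in $(t,x)$, so the Arzel\`a--Ascoli theorem gives a subsequence converging weakly in $\H$ at every $(t,x)$. The inequalities defining that class pass to such limits.
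\end{remark}

\begin{hypothesis}\label{hF}\leavevmode
\begin{itemize}
\item[(F.1)] $f:[0,T]\times\V\to[0,\infty]$ and $h:\H\to[0,\infty]$ are Borel.
\item[(F.2)] $g:\H\to[0,\infty]$ is Borel, and $u\mapsto\int_0^Tg(u(t))\,\d t$ is weakly sequentially lower semicontinuous on $L^2(0,T;\H)$.
\end{itemize}
\end{hypothesis}

Borel subsets of $\V$ are Borel in $\H$. We extend $f$ by zero outside $\V$, which does not affect the cost. A terminal cost given only on $\V$ may be extended by any constant.

For the second existence theorem, Hypothesis \ref{hC} and (F.2) are replaced by the following.

\begin{hypothesis}\label{hG}
The control set $\K$ is a non-empty bounded Borel subset of $\H_s$, and $g:\K\to[0,M_g]$ is Borel, with $M_g<\infty$. Let
$$\mathcal E=\{(u,c):u\in\K,\ g(u)\le c\le M_g\},$$
and let $\A$ be the closed convex hull of $\mathcal E$ in $\H\times\R$. Then the set $\ext\A$ of extreme points of $\A$ is contained in $\mathcal E$.
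\end{hypothesis}

\begin{lemma}\label{lemG}
The inclusion $\ext\A\subset\mathcal E$ holds in each of the following cases.
\begin{itemize}
\item[(a)] $\K$ is weakly compact and $g$ is weakly lower semicontinuous.
\item[(b)] $s=0$, $\H=L^2(\mathcal O)$ for a bounded domain $\mathcal O$, and
$$\K=\{u:u(\xi)\in Z\text{ a.e.}\},\qquad g(u)=\int_{\mathcal O}g_0(u(\xi))\,\d\xi,\qquad M_g=M_0|\mathcal O|,$$
where $Z\subset\R$ is compact and $g_0:Z\to[0,M_0]$ is lower semicontinuous.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), $\mathcal E$ is weakly compact and Milman's theorem applies.

In case (b), the set $Z'=\{(z,c):z\in Z,\ g_0(z)\le c\le M_0\}$ is compact. The measurable maps from $\mathcal O$ into its convex hull form a weakly compact convex subset of $L^2(\mathcal O;\R^2)$, whose extreme points take values in $Z'$ almost everywhere. Let $\A'$ be the image of this set under $(u,c)\mapsto(u,\int_{\mathcal O}c)$. Then $\mathcal E\subset\A'$. Each extreme point of $\A'$ is the image of an extreme point, so it lies in $\mathcal E$. The Krein--Milman theorem now gives $\A'=\A$.
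\end{proof}

\section{Well-posedness results}

From now on we often write time as a subscript.

\begin{definition}
A \emph{trajectory} on $[r,T]$ consists of a stochastic basis, a progressive control $u$ with paths in $L^\infty(r,T;\H)$, and an adapted process $X$ with paths in $C([r,T];\H)\cap L^\beta(r,T;\V)$, such that
\begin{equation}\label{open}
\d X_t=[A(t,X_t)+u_t]\,\d t+B(t,X_t)\,\d W_t\quad\text{in }\V^*.
\end{equation}
It is \emph{$L'$-bounded} if $|X_r|\le L'$ and $|u_t|\le L'(1+|X_t|)$. It is \emph{admissible} if $r=0$, $X_0=x_0$ and $|u_t|_s\le L(1+|X_t|)$.
\end{definition}

We use the following result, which is Theorem 2.6 of R\"ockner, Shang and Zhang (2024) applied to $A+\Phi$, together with the Yamada--Watanabe theorem.

\begin{theorem}\label{RSZ}
Let $\Phi:[0,T]\times\H\to\H$ be Borel, Lipschitz in $x$ and of linear growth, uniformly in $t$. For each $r<T$ and $x\in\H$, every stochastic basis carries a unique trajectory with $X_r=x$ and $u_t=\Phi(t,X_t)$. It is a Borel function of the increments of $W$ after time $r$, and this function does not depend on the basis.
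\end{theorem}

We apply It\^o's formula for $|X_t|^2$ in the form due to Krylov and Rozovski\u{\i} (1979). For an $L'$-bounded trajectory, $2(u_t,X_t)\le3L'(1+|X_t|^2)$. Hence (A.3), (B.3), and the Burkholder--Davis--Gundy and Gronwall inequalities give, exactly as in Lemma 2.10 of R\"ockner, Shang and Zhang (2024),
\begin{equation}\label{mom}
\E\sup_{t\in[r,T]}|X_t|^p+\E\Big(\int_r^T\|X_t\|_\V^\beta\,\d t\Big)^{p/2}\le C_{p,L'},\qquad p\ge2.
\end{equation}
For two trajectories on one basis, put $\delta=X-X'$ and $K_t=K(t,X_t,X'_t)$. By (A.2) and (B.1),
\begin{equation}\label{energy}
\d|\delta_t|^2\le\big[2K_t|\delta_t|^2+2(u_t-u_t',\delta_t)\big]\d t+\d M_t,
\end{equation}
where $M$ is a local martingale. Multiplying by $\exp(-2\int_r^tK)$ gives \emph{local uniqueness}: if $X_r=X'_r$ and $u=u'$ up to a stopping time, then $X=X'$ up to that time.

\begin{lemma}\label{stab}
For each $n$ let $(X^n,u^n)$ and $(\tilde X^n,\tilde u^n)$ be $L'$-bounded trajectories on $[r,T]$ with a common basis, which may depend on $n$. Put $\delta^n=X^n-\tilde X^n$. Suppose that $u^n-\tilde u^n=p^n+v^n$ with progressive $p^n,v^n$, that $|p^n|\le L'|\delta^n|$, and that in probability
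$$|\delta^n_r|\to0,\qquad\sup_t\Big|\int_r^t(v^n_\sigma,e)\,\d\sigma\Big|\to0\quad\text{for every }e\in\H.$$
Then $\sup_t|\delta^n_t|\to0$ in probability.
\end{lemma}

\begin{proof}
We omit the index $n$. For $R>2L'$ let $\tau$ be the first time at which
$$|X_t|+|\tilde X_t|+\int_r^t(\|X\|_\V^\beta+\|\tilde X\|_\V^\beta)\,\d\sigma\ge R,$$
or $T$ if there is none. By \eqref{mom}, $\P(\tau<T)\le C/R$. On $[r,\tau]$ we have $|v|\le C_R$, and also $\int_r^\tau K\le C_R$.

Put $\Theta_t=2\int_r^{t\wedge\tau}(v,\delta)\,\d\sigma$. Multiply \eqref{energy} by the decreasing process $\exp(-2\int_r^t(K+L'))$ and integrate the term with $\d\Theta$ by parts. Stopping when $|\delta|$ first reaches $\varepsilon$, we obtain
$$\varepsilon^2\,\P\Big(\sup_{t\le\tau}|\delta_t|\ge\varepsilon\Big)\le C_R\Big(\E|\delta_r|^2+\E\sup_t|\Theta_t|\Big).$$

Take an orthonormal basis of $\H$ contained in $\V$, and let $P_l$ project onto its first $l$ vectors. Compactness of the embedding gives $\varepsilon_l:=\|\mathrm{Id}-P_l\|_{\V\to\H}\to0$. With $I_t=\int_r^tP_lv\,\d\sigma$,
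$$\int_r^t(P_lv,\delta)\,\d\sigma=(I_t,\delta_t)-\int_r^t\langle A(X)-A(\tilde X)+u-\tilde u,I\rangle\,\d\sigma-\int_r^t\big(I,(B(X)-B(\tilde X))\,\d W\big).$$
Since $\|I\|_\V\le C_l|I|$, conditions (A.4) and (B.3) and the Burkholder--Davis--Gundy inequality yield
$$\E\sup_t|\Theta_t|\le C_R\,\varepsilon_l+C_{R,l}\,\E\sup_{t\le\tau}|I_t|.$$
The last expectation tends to zero by bounded convergence. Let $n$, $l$ and $R$ tend to infinity in this order.
\end{proof}

\begin{theorem}\label{random}
On any basis, let $\xi$ be an $\F_r$-measurable element of $\H$, and let $u$ be bounded and progressive. Then \eqref{open} has a unique solution with $X_r=\xi$.

Let $\mathcal T_r(x,z)$ be its law for deterministic $\xi=x$ and $u\equiv z$. Then $\mathcal T_r$ is continuous on $\H\times\H$. If $u\equiv z$ with $z$ bounded and $\F_r$-measurable, the conditional law of $X$ given $\F_r$ is $\mathcal T_r(\xi,z)$.
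\end{theorem}

\begin{proof}
Uniqueness is known. We first show that solvability passes to limits. Let $X^n$ be solutions for uniformly bounded data $(\xi^n,u^n)$ converging to $(\xi,u)$ in $L^2$. Lemma \ref{stab}, applied to pairs of subsequences, and \eqref{mom} show that $X^n$ converges to some $X$ in $L^p(\Omega;C([r,T];\H))$ for all $p<\infty$. The limit satisfies \eqref{mom}. Along a subsequence,
$$X^n\rightharpoonup X\text{ in }L^\beta(\Omega\times[r,T];\V),\qquad A(\cdot,X^n)\rightharpoonup\hat A\text{ in }L^{\beta/(\beta-1)}(\Omega\times[r,T];\V^*).$$
By (B.2) and (B.3), $B(\cdot,X^n)\to B(\cdot,X)$ in $L^2$. Thus $\d X=(\hat A+u)\,\d t+B(t,X)\,\d W$, and It\^o's formula for $|X^n-X|^2$ gives $\E\int\langle A(t,X^n),X^n-X\rangle\,\d t\to0$.

Let $y$ be a bounded measurable $\V$-valued process and $\lambda\in(0,1]$. Apply (A.2) to $X^n$ and $X-\lambda y$. The variables $\int K(t,X^n,X-\lambda y)\,\d t$ are bounded in $L^2(\Omega)$, uniformly in $n$ and $\lambda$. Letting $n\to\infty$ therefore gives
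$$2\lambda\,\E\int_r^T\langle\hat A-A(t,X-\lambda y),y\rangle\,\d t\le C\lambda^2.$$
Divide by $\lambda$ and let $\lambda\to0$, using (A.1) and (A.4). Since $y$ is arbitrary, $\hat A=A(\cdot,X)$.

If $\xi$ and $u\equiv z$ are $\F_r$-measurable and take finitely many values, we paste together solutions from Theorem \ref{RSZ}. The limiting argument extends this to bounded $\xi,z$, and pasting over the events $\{k\le|\xi|<k+1\}$ removes the bound on $\xi$. Iteration covers adapted step controls. One more passage to the limit covers all bounded progressive $u$.

Continuity of $\mathcal T_r$ follows from Lemma \ref{stab}. The formula for the conditional law holds for finitely valued data by Theorem \ref{RSZ}, and it passes to the limit.
\end{proof}

\section{Existence of optimal controls}

\subsection{Convergence in total variation}

For finite measures write $\|\mu-\nu\|_{TV}=\sup_D|\mu(D)-\nu(D)|$. Let $P_{r,t}(x,\cdot)$ be the law at time $t$ of the trajectory with $u=0$ that starts from $x$ at time $r$. The next lemma says that over a short interval the control has little effect on the final law.

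\begin{lemma}\label{couple}
Assume Hypothesis \ref{hN}. For all $R,\varepsilon>0$ there is $\eta_0\in(0,1]$ with the following property. Let $0<\eta\le\eta_0$, $t\in[\eta,T]$, $r=t-\eta$ and $|x|\le R$. Let $X$ be an admissible trajectory, and let $w$ be an $\F_r$-measurable variable with values in $[0,1]$ that vanishes unless $|X_r-x|\le\eta^{1+s/\theta}$. Then
$$\big\|\E[w;X_t\in\cdot\,]-\E[w]\,P_{r,t}(x,\cdot)\big\|_{TV}\le\varepsilon\,\E[w].$$
\end{lemma}

\begin{proof}
Since $w=\int_0^1\one_{\{w>y\}}\d y$, it suffices to treat indicators. After conditioning on the corresponding event of $\F_r$, we may assume that $w=1$ and $|X_r-x|\le\eta^{1+s/\theta}$ almost surely.

Say that a path $Y$ \emph{exits} at the first $\sigma\in[r,t]$ with $|Y_\sigma|+\int_r^\sigma\|Y\|_\V^\beta\ge R'$. By \eqref{mom} we can fix $R'>R+1$, independently of $\eta$, $t$, $x$ and the trajectory, such that $X$ and the uncontrolled solution from $x$ each exit with probability at most $\varepsilon/4$. Constants $C$ below may depend on $R'$, but not on $\eta$, $t$, $x$ or the trajectory.

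\medskip\noindent\textbf{Step 1: the coupling.}
Put $b=1+\gamma/\theta$, and choose $m\ge1$ with $c_1m^q\ge2b+1$. For $\sigma\in[r,t)$ let
$$\lambda_\sigma=(t-\sigma)^{-1},\qquad N_\sigma=\lambda_\sigma^{1/\theta},$$
and let $\Pi_\sigma$ be the projection onto the span of $\{e_k:\ell_k\le mN_\sigma\}$. Let $\tau_X$ be the exit time of $X$, or $t$ if $X$ does not exit. Consider
$$\d Y=\big[A(\sigma,Y)-b\lambda\Pi Y+\one_{\{\sigma<\tau_X\}}\Pi(u+b\lambda X)\big]\d\sigma+B(\sigma,Y)\,\d W,\qquad Y_r=x.$$
On compact subintervals of $[r,t)$, the operator $A-b\lambda\Pi$ satisfies Hypothesis \ref{hA} and the remaining forcing is bounded. So Theorem \ref{random} gives a solution on $[r,t)$. Set
$$\delta=X-Y,\qquad\xi=\Pi(u+b\lambda\delta),\qquad v=B^-(\sigma,Y)\xi.$$
Let $\tau$ be the minimum of $\tau_X$, the exit time of $Y$, and the first time at which $\int_r^\sigma\|v\|_\U^2\ge1$. Before $\tau$ the drift of $Y$ is $A(\sigma,Y)+\xi$.

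\medskip\noindent\textbf{Step 2: the cost of the coupling.}
Let $y=|(\mathrm{Id}-\Pi)\delta|$. Before $\tau$ we have $|\delta|_1\ge mNy$ and $|(\mathrm{Id}-\Pi)u|\le CN^{-s}$. It\^o's formula, (N.1) and (B.1) give
$$\d|\delta|^2\le\big[(2K-2b\lambda)|\delta|^2+2b\lambda y^2+CN^{-s}y-(2b+1)N^qy^q\big]\d\sigma+\d M.$$
The definition of $\theta$ gives $\theta+s=1+\frac{1+s}{q-1}$, and hence $q-q(\theta+s)=-\theta-2s$. Substituting $y=N^{-\theta-s}z$, the three terms containing $y$ become
$$N^{-\theta-2s}\big(2bz^2+Cz-(2b+1)z^q\big)\le C\lambda^{-1}N^{-2s},$$
because $q\ge2$.

The weight $\varpi=\lambda N^{2\gamma}$ satisfies $\varpi'=(2b-1)\lambda\varpi$. With $\varphi_\sigma=\exp(-2\int_r^\sigma K)$ we obtain, before $\tau$,
$$\d\big(\varphi\varpi|\delta|^2\big)+\varphi\lambda\varpi|\delta|^2\,\d\sigma\le CN^{2(\gamma-s)}\d\sigma+\varphi\varpi\,\d M.$$
By \eqref{gap}, $\kappa:=1-2(\gamma-s)/\theta$ is positive. We have $\int_r^tN^{2(\gamma-s)}\d\sigma=\eta^\kappa/\kappa$ and $\varpi_r|\delta_r|^2\le\eta^\kappa$. Moreover $\varphi\ge1/C$ up to $\tau$. Consequently, for every $\sigma<t$,
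\begin{equation}\label{decay}
\E\big[\varpi_{\sigma\wedge\tau}|\delta_{\sigma\wedge\tau}|^2\big]+\E\int_r^{\sigma\wedge\tau}\lambda^2N^{2\gamma}|\delta|^2\le C\eta^\kappa.
\end{equation}
Before $\tau$, (N.2) gives $\|v\|_\U^2\le C|\xi|_\gamma^2\le CN^{2(\gamma-s)}+C\lambda^2N^{2\gamma}|\delta|^2$. Therefore
\begin{equation}\label{entropy}
\E\int_r^\tau\|v\|_\U^2\,\d\sigma\le C\eta^\kappa.
\end{equation}

\medskip\noindent\textbf{Step 3: change of measure.}
Since $\int_r^\tau\|v\|_\U^2\le1$, Girsanov's theorem gives a probability $\Q$, equivalent to $\P$, under which $\tilde W=W+\int_r^{\cdot\wedge\tau}v$ is a Wiener process after time $r$. Pinsker's inequality and \eqref{entropy} give $\|\P-\Q\|_{TV}\le C\eta^{\kappa/2}$.

Under $\Q$, let $\tilde Y$ be the uncontrolled solution on $[r,t]$ that starts from $x$ and is driven by $\tilde W$. Since $B(\sigma,Y)v=\xi$, local uniqueness shows that $Y_\sigma=\tilde Y_\sigma$ for $\sigma\le\tau$, $\sigma<t$. Both $X$ and $\tilde Y$ are continuous at $t$, and $\varpi_\sigma\to\infty$ as $\sigma\uparrow t$. So \eqref{decay} implies $X_t=\tilde Y_t$ almost surely on $\{\tau=t\}$. Furthermore,
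$$\P(\tau<t)\le\P(X\text{ exits})+\Q(\tilde Y\text{ exits})+\|\P-\Q\|_{TV}+\E\int_r^\tau\|v\|_\U^2\,\d\sigma.$$
The law of $\tilde Y_t$ under $\Q$ is $P_{r,t}(x,\cdot)$. Hence
$$\|\P(X_t\in\cdot\,)-P_{r,t}(x,\cdot)\|_{TV}\le\P(\tau<t)+\|\P-\Q\|_{TV}\le\varepsilon/2+C\eta^{\kappa/2},$$
which is at most $\varepsilon$ for small $\eta$.
\end{proof}

\begin{theorem}\label{TV}
Assume Hypothesis \ref{hN}, and let $t_*\in(0,T]$. Let $X^n,X$ be admissible trajectories, possibly on different bases. Let $w^n,w$ be continuous $[0,1]$-valued processes on these bases whose values at time $t$ are $\F_{(t-t_*)^+}$-measurable. If $(w^n,X^n)\to(w,X)$ in law in $C([0,T];\R\times\H)$, then
$$\sup_{t\in[t_*,T]}\big\|\E[w^n_t;X^n_t\in\cdot\,]-\E[w_t;X_t\in\cdot\,]\big\|_{TV}\to0.$$
In particular, if $X^n\to X$ in law, then the laws of $X^n_t$ converge in total variation, uniformly on $[t_*,T]$.
\end{theorem}

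\begin{proof}
Given $\varepsilon>0$, choose a compact set $\mathcal C\subset\H$ that contains the whole path of $X$ with probability at least $1-\varepsilon$. Apply Lemma \ref{couple} with $R>\sup_{\mathcal C}|x|$, and fix $\eta\le\eta_0\wedge t_*$. Choose finitely many points $x_j\in\mathcal C$ and continuous functions $\chi_j\ge0$ such that $\chi_j$ vanishes outside the ball of radius $\eta^{1+s/\theta}$ about $x_j$, and $\chi=\sum_j\chi_j$ satisfies $\one_{\mathcal C}\le\chi\le1$.

Apply the lemma to each weight $w^n_t\chi_j(X^n_{t-\eta})$ and sum over $j$. This gives
$$\Big\|\E[w^n_t;X^n_t\in\cdot\,]-\sum_j\E\big[w^n_t\chi_j(X^n_{t-\eta})\big]P_{t-\eta,t}(x_j,\cdot)\Big\|_{TV}\le\varepsilon+\E\big[1-\chi(X^n_{t-\eta})\big].$$
The same inequality holds for $(w,X)$. By Skorokhod's representation theorem, the numbers $\E[w^n_t\chi_j(X^n_{t-\eta})]$ and $\E\chi(X^n_{t-\eta})$ converge uniformly in $t$ to their counterparts for $(w,X)$. So the upper limit of the supremum in the statement is at most $4\varepsilon$.
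\end{proof}

\subsection{Lipschitz feedbacks}

We can now prove the first main result.

\begin{theorem}\label{main1}
Assume Hypotheses \ref{hA}, \ref{hB}, \ref{hC} and \ref{hF}. On any given stochastic basis, problem $(\mathcal P)$ has an optimal feedback $\Phi^*\in\mathcal U$ in each of the following cases.
\begin{itemize}
\item[(i)] $h$ is lower semicontinuous on $\H$, and each $f(t,\cdot)$ is weakly sequentially lower semicontinuous on $\V$. If the inequality in (N.1) holds with $\|u-v\|_\V$ in place of $|u-v|_1$, lower semicontinuity of $f(t,\cdot)$ for the norm of $\V$ is enough.
\item[(ii)] Hypothesis \ref{hN} holds. In this case $f$ and $h$ are arbitrary non-negative Borel functions.
\end{itemize}
\end{theorem}

\begin{proof}
Take a minimizing sequence with $\Phi_n\rightharpoonup\Phi^*\in\mathcal U$. Let $X^n,X$ be the corresponding solutions and $u^n,u$ their controls. Write $u^n-u=p^n+v^n$, where
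$$p^n_t=\Phi_n(t,X^n_t)-\Phi_n(t,X_t),\qquad v^n_t=\Phi_n(t,X_t)-\Phi^*(t,X_t).$$
Approximating the path of $X$ uniformly by step functions and using \eqref{classL}, we see that $v^n\rightharpoonup0$ in $L^2(0,T;\H)$ almost surely. Lemma \ref{stab} applies. Along a subsequence, almost surely, $X^n\to X$ in $C([0,T];\H)$ and $u^n\rightharpoonup u$ in $L^2(0,T;\H)$. By (F.2) and Fatou's lemma,
$$\E\int_0^Tg(u)\,\d t\le\liminf_n\E\int_0^Tg(u^n)\,\d t.$$
It remains to prove the same inequality for the two state costs.

(i) For $h$ it follows from Fatou's lemma. For $\varepsilon>0$, the function $f(t,\cdot)+\varepsilon\|\cdot\|_\V^\beta$, set equal to $\infty$ outside $\V$, is lower semicontinuous on $\H$ because $\V$ is reflexive. Fatou's lemma and \eqref{mom} give the inequality for $f$ up to an error $C\varepsilon$, and we let $\varepsilon\to0$.

Under the stronger monotonicity condition, It\^o's formula for $\delta^n=X^n-X$ gives
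$$c_1\E\int_0^T\|\delta^n\|_\V^q\,\d t\le\E\int_0^T\big[2K(t,X^n,X)|\delta^n|^2+2(u^n-u,\delta^n)\big]\d t.$$
The right side tends to zero by \eqref{mom}. A further subsequence converges in $\V$ almost everywhere, and Fatou's lemma applies directly.

(ii) By Theorem \ref{TV}, the law of $X^n_t$ converges to that of $X_t$ in total variation for each $t>0$. Hence $\E F(X^n_t)\to\E F(X_t)$ for bounded Borel $F$. By truncation, $\E F(X_t)\le\liminf_n\E F(X^n_t)$ for every Borel $F\ge0$. Take $F=h$ at $t=T$. Then take $F=f(t,\cdot)$ and apply Fatou's lemma in $t$.
\end{proof}

\subsection{Borel feedbacks without convexity}

In this subsection we assume Hypotheses \ref{hN} and \ref{hG}. Enlarge $L$ so that $|u|_s\le L$ on $\K$. The same bound then holds for the first component of every point of $\A$. In the weak topology, $\A$ is compact and metrizable.

A \emph{system} consists of a basis, a progressive $\A$-valued process $a=(u,c)$, and the solution $X$ of \eqref{open} with $X_0=x_0$. Its \emph{profile} is
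$$o=\Big((\mu_t)_{t\in[0,T]},\ \E\int_0^Ta_t\,\d t\Big),\qquad\mu_t=\text{law of }X_t.$$
Let $\mathcal S$ be the set of profiles. We give it the product of the weak topologies, so that it lies in a Hausdorff locally convex space. It is convex, since one can choose between two systems by an independent coin toss at time zero.

\begin{lemma}\label{compact}
Every sequence of systems $(a^n,X^n)$ has a subsequence for which there is a system $(a,X)$ such that $X^n\to X$ in law in $C([0,T];\H)$ and $\E\int_0^Ta^n\,\d t\rightharpoonup\E\int_0^Ta\,\d t$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the compact metrizable space of measurable maps $[0,T]\to\A$ with the weak $L^2$ topology. Identify $W$ with the sequence of its coordinates. Along a subsequence, $(a^n,W^n)$ converges in law in $\mathcal A\times C([0,T])^{\mathbb N}$ to some $(a,W)$.

Independence passes to limits in law. So $W$ is a Wiener process for the augmented filtration generated by $W$ and $\int_0^\cdot a$. Differentiating $\int_0^\cdot a$ from the left gives a progressive version of $a$, and Theorem \ref{random} gives $X$. The means of the controls converge weakly, so only the convergence of $X^n$ needs proof.

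For $j\ge1$, divide $[0,T]$ into $j$ equal intervals. Partition $\A$ into finitely many Borel cells of diameter at most $1/j$, whose boundaries are null for the laws of the $j$ interval averages of $a$. Choose one point in each cell. Define $\Sigma_j:\mathcal A\to\mathcal A$ as follows. On the first interval, $\Sigma_j\alpha$ is a fixed point of $\A$. On each later interval, it is the chosen point of the cell containing the average of $\alpha$ over the preceding interval.

The map $\Sigma_j$ is non-anticipating, has finite range, and is almost surely locally constant at $a$. For each $e\in\H\times\R$,
$$\sup_{\alpha\in\mathcal A}\sup_t\Big|\int_0^t(\Sigma_j\alpha-\alpha,e)\,\d\sigma\Big|\to0\qquad(j\to\infty).$$
Let $X^{n,j}$ and $X^{\infty,j}$ be the solutions for $\Sigma_ja^n$ and $\Sigma_ja$, and put $X^\infty=X$. Lemma \ref{stab}, applied along an arbitrary choice $n=n(j)$, gives
\begin{equation}\label{unif}
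\lim_{j\to\infty}\ \sup_{n\le\infty}\E\Big[1\wedge\sup_t|X^{n,j}_t-X^n_t|\Big]=0.
\end{equation}

For each $\alpha$ in the range of $\Sigma_j$, Theorem \ref{RSZ} expresses the solution with deterministic control $\alpha$ as a Borel function $G_\alpha(W)$. By local uniqueness, $X^{n,j}=G_\alpha(W^n)$ up to the first grid point at which $\Sigma_ja^n$ and $\alpha$ differ. Hence $X^{n,j}=G_{\Sigma_ja^n}(W^n)$.

All $W^n$ have the same law, and under it each $G_\alpha$ is a limit in probability of continuous maps. Therefore $(a^n,(G_\alpha(W^n))_\alpha)$ converges in law to $(a,(G_\alpha(W))_\alpha)$. It follows that $X^{n,j}\to X^{\infty,j}$ in law for each $j$. Together with \eqref{unif}, this proves the lemma.
\end{proof}

\begin{theorem}\label{pure}
Let $(a,X)$ be a system whose profile $o$ is an extreme point of $\mathcal S$. Then there is a Borel map $\bar a:[0,T]\times\H\to\ext\A$ such that $a_t=\bar a(t,X_t)$, $\d t\otimes\P$-almost everywhere.
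\end{theorem}

\begin{proof}
Fix $z\in\H\times\R$ so small that $\psi(\alpha)=\frac12+(\alpha,z)$ maps $\A$ into $[0,1]$. For $\alpha\in\A$, let $d(\alpha)$ maximize $(d,z)$ over the compact symmetric set $\{d:\alpha\pm d\in\A\}$. These sets have a closed graph, so $d(\cdot)$ can be chosen Borel (Bertsekas and Shreve (1978), Proposition 7.33). Put $d_t=d(a_t)$ and $w_t=\psi(a_t)$. We shall prove that
\begin{equation}\label{goal}
\E\int_0^T(d_t,z)^2\,\d t=0,\qquad\int_0^T\E\Var(w_t\mid X_t)\,\d t=0.
\end{equation}

For negative times let $a_t$ be a fixed point of $\A$ and let $d_t=0$. For $\eta>0$ set
$$a^\eta_t=\frac1\eta\int_{t-2\eta}^{t-\eta}a_\sigma\,\d\sigma,$$
and define $d^\eta$ and $w^\eta=\psi(a^\eta)$ in the same way. These processes are continuous, their values at $t$ are $\F_{(t-\eta)^+}$-measurable, and $a^\eta\pm d^\eta\in\A$.

\medskip\noindent\textbf{Step 1: discretization.}
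Let $h_n\to0$. For each $n$ take any partition $0=t_0<t_1<\dots$ of $[0,T]$ with $\Delta_i=t_{i+1}-t_i\le h_n$. Enlarge the basis by independent symmetric signs $\epsilon_i$, with $\epsilon_i$ revealed at time $t_i$. Let $(\alpha^n,X^n)$ be the system whose control on $[t_i,t_{i+1})$ is
$$\alpha_i=a^{h_n}_{t_i}+\epsilon_i\,d^{h_n}_{t_i}.$$
By Lebesgue's differentiation theorem, the step processes with values $a^{h_n}_{t_i}$ and $d^{h_n}_{t_i}$ converge to $a$ and $d$ in $L^2(\d t\otimes\P)$. By Doob's inequality,
$$\E\max_k\Big|\sum_{i\le k}\Delta_i\epsilon_i(d^{h_n}_{t_i},e)\Big|^2\le C_eh_n,\qquad e\in\H\times\R.$$
Lemma \ref{stab} now gives $\sup_t|X^n_t-X_t|\to0$ in probability, and the profiles $o_n$ of these systems converge to $o$.

The sign $\epsilon_i$ is independent of $(X^n_{t_i},a^{h_n}_{t_i},d^{h_n}_{t_i})$. Therefore
\begin{equation}\label{Sn}
S_n:=\sum_i\Delta_i\,\E\Var(\psi(\alpha_i)\mid X^n_{t_i})
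=\sum_i\Delta_i\Big[\E(d^{h_n}_{t_i},z)^2+\E\Var(w^{h_n}_{t_i}\mid X^n_{t_i})\Big].
\end{equation}

\medskip\noindent\textbf{Step 2: splitting.}
Fix $n$. Let $\nu_i$ be the law of $(X^n_{t_i},\alpha_i)$, let $m_i$ be its first marginal, and let $\bar\psi_i(x)=\E[\psi(\alpha_i)\mid X^n_{t_i}=x]$. We construct two systems $(\alpha^{n,\pm},X^{n,\pm})$, one interval at a time, such that $X^{n,\pm}_{t_i}$ has law $(1\pm\pi_i)m_i$ for a Borel function $\pi_i:\H\to[-1,1]$.

Start with $\pi_0=0$. Given $\pi_i$, define
$$\nu_i^\pm(\d x,\d\alpha)=\Big(1\pm\big[\pi_i(x)+(1-|\pi_i(x)|)(\psi(\alpha)-\bar\psi_i(x))\big]\Big)\nu_i(\d x,\d\alpha).$$
These measures are non-negative, their first marginals are $(1\pm\pi_i)m_i$, and their average is $\nu_i$. Using a new independent uniform variable, choose $\alpha_i^\pm$ so that $(X^{n,\pm}_{t_i},\alpha_i^\pm)$ has law $\nu_i^\pm$. Use $\alpha_i^\pm$ as the control on $[t_i,t_{i+1})$.

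By Theorem \ref{random}, the law of the state at any $t\in[t_i,t_{i+1}]$ depends linearly on the joint law of state and control at $t_i$. So the laws of $X^{n,+}_t$ and $X^{n,-}_t$ average to that of $X^n_t$. At $t=t_{i+1}$ this defines $\pi_{i+1}$.

The profiles of the two systems satisfy $o_n=\frac12(o_n^++o_n^-)$. Moreover,
\begin{align}
\E\int_0^T\psi(\alpha^{n,+}_t)\,\d t-\E\int_0^T\psi(\alpha^n_t)\,\d t
&=\sum_i\Delta_i\int\big[\pi_i\psi+(1-|\pi_i|)(\psi-\bar\psi_i)^2\big]\d\nu_i\nonumber\\
&\ge S_n-2\sum_i\Delta_i\int|\pi_i|\,\d m_i.\label{split}
\end{align}

\medskip\noindent\textbf{Step 3: extremality implies $S_n\to0$.}
By Lemma \ref{compact}, every subsequence has a further subsequence along which both split systems converge. The limiting profiles $o^\pm$ have average $o$, so $o^+=o^-=o$. Thus the left side of \eqref{split} tends to zero.

By Theorem \ref{TV}, the laws of $X^{n,+}_t$ and of $X^n_t$ both converge to $\mu_t$ in total variation, uniformly on each $[t_*,T]$. Their distance at $t_i$ is $\frac12\int|\pi_i|\,\d m_i$. So the last sum in \eqref{split} tends to zero as well, and $S_n\to0$. This holds for every choice of partitions. By \eqref{Sn}, it proves the first identity in \eqref{goal}.

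\medskip\noindent\textbf{Step 4: the control is a function of the state.}
Fix $\eta\in(0,T)$, and put
$$V(t)=\E\Var(w^\eta_t\mid X_t),\qquad V_n(t)=\E\Var(w^\eta_t\mid X^n_t).$$
Both vanish for $t\le\eta$. We have
$$V_n(t)=\inf_{F}\Big\{\E(w_t^\eta)^2-2\E[w_t^\eta F(X^n_t)]+\E F(X^n_t)^2\Big\},$$
where $F$ ranges over the continuous maps $\H\to[0,1]$, and likewise for $V$. Hence $V$ is upper semicontinuous, and Theorem \ref{TV} shows that $V_n\to V$ uniformly.

Now take the interior points of the $n$-th partition from a translate of $h_n\mathbb Z$. Averaging over the translates shows that one of them satisfies $\sum_i\Delta_iV(t_i)\ge\int_0^TV\,\d t-h_n$. For any $\sigma$-field $\mathcal G$, the map $w\mapsto(\E\Var(w\mid\mathcal G))^{1/2}$ is a seminorm dominated by the $L^2$-norm. So \eqref{Sn} gives
$$\Big(\sum_i\Delta_iV_n(t_i)\Big)^{1/2}\le S_n^{1/2}+\Big(\sum_i\Delta_i\,\E|w^\eta_{t_i}-w^{h_n}_{t_i}|^2\Big)^{1/2}.$$
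Letting $n\to\infty$, we get $(\int_0^TV\,\d t)^{1/2}\le\|w^\eta-w\|_{L^2(\d t\otimes\P)}$. Using the seminorm property once more,
$$\Big(\int_0^T\E\Var(w_t\mid X_t)\,\d t\Big)^{1/2}\le2\|w^\eta-w\|_{L^2(\d t\otimes\P)}.$$
Letting $\eta\to0$ completes the proof of \eqref{goal}.

\medskip
Finally, let $z$ run through small non-zero multiples of the vectors of an orthonormal basis of $\H\times\R$. A point $\alpha$ is extreme exactly when the maximum $(d(\alpha),z)$ vanishes for each of these $z$. So $\ext\A$ is Borel, and $a_t\in\ext\A$ almost everywhere.

Let $\bar a(t,X_t)$ be the conditional expectation of $a$ given $(t,X_t)$ under $T^{-1}\d t\otimes\P$. The Borel $\sigma$-field of $\H$ is countably generated, so $\bar a(t,X_t)=\E[a_t\mid X_t]$ for a.e.\ $t$. By \eqref{goal}, $a_t=\bar a(t,X_t)$ almost everywhere. Wherever $\bar a\notin\ext\A$, we replace it by a fixed extreme point.
\end{proof}

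For a progressive $\K$-valued control $u$ on any basis, let $X$ solve \eqref{open} with $X_0=x_0$, and put
$$J(u)=\E\bigg[\int_0^T[f(t,X_t)+g(u_t)]\,\d t+h(X_T)\bigg].$$
Our second main result is the following.

\begin{theorem}\label{main2}
Assume Hypotheses \ref{hA}, \ref{hB}, \ref{hN} and \ref{hG}, and let $f,h$ be Borel with values in $[0,\infty]$. There are a Borel feedback $\Phi^*:[0,T]\times\H\to\K$ and a probabilistically weak solution $X^*$ of \eqref{state} with $\Phi=\Phi^*$ such that
$$J\big(\Phi^*(\cdot,X^*)\big)\le J(u)$$
for every progressive $\K$-valued control $u$ on every stochastic basis.
\end{theorem}

\begin{proof}
For a system with control $a=(u,c)$ and profile $o$, set
$$\hat J(o)=\int_0^T\!\!\int f(t,x)\,\mu_t(\d x)\,\d t+\int h\,\d\mu_T+\E\int_0^Tc_t\,\d t.$$
This is an affine function from $\mathcal S$ to $[0,\infty]$. By Lemma \ref{compact}, the pairs $(\text{law of }X,\ \E\int_0^Ta\,\d t)$ form a compact metrizable space, and $\mathcal S$ is its continuous image. On that space $\hat J$ is lower semicontinuous, by Theorem \ref{TV} and the argument for Theorem \ref{main1}(ii).

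Hence the minimizers of $\hat J$ form a non-empty compact face of $\mathcal S$. By the Krein--Milman theorem this face has an extreme point $o^*$, which is also extreme in $\mathcal S$. Let $(a^*,X^*)$ be a system with profile $o^*$. Take $\bar a$ from Theorem \ref{pure}, and let $\Phi^*$ be its first component.

Since $\ext\A\subset\mathcal E$, the map $\Phi^*$ takes values in $\K$, and $J(\Phi^*(\cdot,X^*))\le\hat J(o^*)$. On the other hand, every $\K$-valued control $u$ defines a system with $a=(u,g(u))$, for which $\hat J=J(u)$. So $\hat J(o^*)\le J(u)$.
\end{proof}

\section{Applications}

\subsection{Controlled equations}

Suppose that $\sum_k\ell_k^{-2\gamma}<\infty$. Hypothesis \ref{hB} and (N.2) then hold for the noise
$$\Lambda^{-\gamma}\,\d W^0+B_1(t,X)\,\d W^1,$$
where $W^0$ is cylindrical on $\H$, $W^1$ is independent of $W^0$, and $B_1$ is any coefficient satisfying Hypothesis \ref{hB}. They also hold for $B(u)=\Lambda^{-\gamma}Q(u)$, where $Q$ is a Lipschitz map from $\H$ into the invertible operators on $\H$ and $Q(u)^{-1}$ is bounded on balls.

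Hypothesis \ref{hA} is known for the drifts below; see Liu and R\"ockner (2015) and R\"ockner, Shang and Zhang (2024). We check (N.1) and \eqref{gap}, writing $\delta=u-v$.

\medskip\noindent\textbf{The $p$-Laplace and porous medium equations.}
On $(0,1)$ with Dirichlet conditions, let $p\ge2$ and $\Lambda=(-\partial_\xi^2)^{1/2}$. For $A(u)=(|u'|^{p-2}u')'$ take $\V=W^{1,p}_0$ and $\H=L^2$. For $A(u)=(|u|^{p-2}u)''$ take $\V=L^p$ and $\H=H^{-1}$. In both cases
$$\langle A(u)-A(v),\delta\rangle\le-c\|\delta\|_\V^p\le-c'|\delta|_1^p.$$
Thus $q=p$, and we may take $s=0$ and $\frac12<\gamma<\frac p{2(p-1)}$. This interval is non-empty for every $p\ge2$. We do not treat the singular range $p<2$.

\medskip\noindent\textbf{The Burgers equation.}
Let $A(u)=u''-uu'$, $\V=H^1_0(0,1)$ and $\H=L^2(0,1)$, with the same $\Lambda$. Then
$$2\langle A(u)-A(v),\delta\rangle\le-|\delta|_1^2+C(\|u\|_\infty^2+\|v\|_\infty^2)|\delta|^2.$$
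We may take $q=2$, $s=0$ and $\frac12<\gamma<1$.

\medskip\noindent\textbf{The Cahn--Hilliard equation.}
On a smooth bounded domain in dimension $d\le2$, with Neumann conditions, let $A(u)=-\Delta^2u+\Delta(u^3-u)$. Take $\H=L^2$, $\Lambda=\mathrm{Id}-\Delta$ and $\V=\H_1$. Then
$$2\langle A(u)-A(v),\delta\rangle\le-|\Delta\delta|^2+C(1+\|u\|_\infty^4+\|v\|_\infty^4)|\delta|^2,$$
and $\|u\|_\infty^4\le C|u|^2\|u\|_\V^2$ by Agmon's inequality. We may take $q=2$, $s=0$ and $\frac d4<\gamma<1$.

\medskip\noindent\textbf{The two-dimensional Navier--Stokes equations.}
On a smooth bounded domain, let $\Lambda^2$ be the identity plus the Stokes operator, and let $\V=\H_1$. With unit viscosity, Ladyzhenskaya's inequality gives
$$2\langle A(u)-A(v),\delta\rangle\le-|\nabla\delta|^2+C\|v\|_\V^2|\delta|^2.$$
We may take $q=2$, any $s\in(0,1]$, and $1<\gamma<1+s$. The case $s=0$ is not covered here.

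\medskip
In all these examples $h$ may be the indicator of the complement of any Borel target set. In the examples with $s=0$ and $\H=L^2$, Lemma \ref{lemG}(b) and Theorem \ref{main2} give an optimal feedback for on--off controls, $Z=\{0,1\}$. They also give one for the sparsity cost $g_0(z)=z^2+\one_{\{z\ne0\}}$ on $Z=[-1,1]$.

\subsection{Necessity of the additional assumptions}

\begin{proposition}\label{false}
There are $A,B$ satisfying the hypotheses of Zong (2025), and a bounded continuous $f$ on $[0,T]\times\V$, such that problem $(\mathcal P)$ with $g(u)=|u|^2$ and $h=0$ has no solution. This holds in every class $\mathcal U\subset\mathcal L$, with $s=0$, that contains all sufficiently small constant feedbacks. In particular it holds in Zong's class when the bounds defining that class are positive constants.
\end{proposition}

\begin{proof}
Let $\V=\H_1$, $T=1$, $x_0=0$ and $B=0$. Let $-A$ be the derivative of the convex $C^1$ function $\frac12(\|u\|_\V-2)_+^2$. Then $-A$ is continuous and monotone, $\|A(u)\|_{\V^*}\le\|u\|_\V$, and $2\langle A(u),u\rangle\le4-\|u\|_\V^2$. Put $f(t,x)=(t-\|x\|_\V)_+$.

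The constant feedback $\Phi_k=e_k/\ell_k$ gives $X_t=te_k/\ell_k$, so $J(\Phi_k)=\ell_k^{-2}\to0$. If $J(\Phi)=0$, the control vanishes along the solution. Then $X=0$ and $J(\Phi)=\frac12$, a contradiction.
\end{proof}

\begin{proposition}\label{sharp}
Let $\V=\H_1$, $\U=\H$, $A=-\Lambda^2$, $B=\Lambda^{-\gamma}$ and $x_0=0$, where $\gamma\ge s$ and $\sum_k\ell_k^{-2\gamma}<\infty$. Let $f=0$ and $g(u)=|u|^2$. An optimal feedback in $\mathcal L$ exists for every bounded Borel $h\ge0$ if and only if $\gamma<s+1$. The same is true for optimal adapted controls with values in the closed unit ball of $\H_s$.
\end{proposition}

\begin{proof}
If $\gamma<s+1$, apply Theorems \ref{main1} and \ref{main2} with $q=2$, using Lemma \ref{lemG}(a).

Let $\gamma\ge s+1$. Choose indices $k_j$ such that $n_j=\ell_{k_j}$ satisfies $n_1^{-2}\le T$ and $n_{j+1}^2\ge2n_j^2$. The intervals $I_j=[T-n_j^{-2},T-\frac12n_j^{-2})$ are disjoint. The deterministic controls
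$$u^m_t=\sum_{j\ge m}\one_{I_j}(t)\,n_j^{-s}e_{k_j}$$
belong to both classes, and $\int_0^T|u^m_t|^2\,\d t\to0$.

Put $c_*=e^{-1/2}-e^{-1}$. Under $u^m$, for $j\ge m$,
$$n_j^{s+2}(X_T,e_{k_j})=c_*+G_j,$$
where the $G_j$ are independent centred Gaussian variables with variance at most $n_j^{2(s+1-\gamma)}\le1$. Under the zero control the same formula holds without $c_*$. Let $h$ be the indicator of the complement of
$$D=\Big\{x\in\H:\ \frac1N\sum_{j\le N}n_j^{s+2}(x,e_{k_j})\to c_*\text{ as }N\to\infty\Big\}.$$
By the strong law of large numbers, $J(u^m)\to0$ and $J(0)=1$. A control with zero cost must vanish almost everywhere, so the infimum is not attained.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Bene\v s, V.E. (1971). Existence of optimal stochastic control laws. \emph{SIAM J. Control} 9.
\item Bertsekas, D.P., Shreve, S.E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
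\item Borkar, V.S., Ghosh, M.K. (1990). Controlled diffusions with constraints. \emph{J. Math. Anal. Appl.} 152.
\item Brze\'zniak, Z., Serrano, R. (2013). Optimal relaxed control of dissipative stochastic partial differential equations in Banach spaces. \emph{SIAM J. Control Optim.} 51.
\item Cerrai, S. (2001). Optimal control problems for stochastic reaction-diffusion systems with non-Lipschitz coefficients. \emph{SIAM J. Control Optim.} 39.
\item Coayla-Teran, E.A., Dias de Magalh\~aes, P.M., Ferreira, J. (2020). Existence of optimal controls for SPDE with locally monotone coefficients. \emph{Internat. J. Control} 93; arXiv:1704.04077.
\item Da Prato, G., Debussche, A. (2000). Dynamic programming for the stochastic Navier--Stokes equations. \emph{Math. Model. Numer. Anal.} 34.
\item Davis, M.H.A. (1973). On the existence of optimal policies in stochastic control. \emph{SIAM J. Control} 11.
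\item Fabbri, G., Gozzi, F., \'Swi\c{e}ch, A. (2017). \emph{Stochastic Optimal Control in Infinite Dimension}. Springer.
\item Fuhrman, M., Tessitore, G. (2002). Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control. \emph{Ann. Probab.} 30.
\item Glatt-Holtz, N., Mattingly, J.C., Richards, G. (2017). On unique ergodicity in nonlinear stochastic partial differential equations. \emph{J. Stat. Phys.} 166.
\item Kapustyan, O., Martynyuk, O., Misiats, O., Stanzhytskyi, O. (2026). On the optimal control problem of stochastic semilinear partial differential equations with non-globally Lipschitz coefficients. arXiv:2608.23985.
\item Krylov, N.V., Rozovski\u{\i}, B.L. (1979). Stochastic evolution equations. English translation: \emph{J. Soviet Math.} 16 (1981).
\item Lebeau, G., Robbiano, L. (1995). Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20.
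\item Lisei, H. (2002). Existence of optimal and $\varepsilon$-optimal controls for the stochastic Navier--Stokes equation. \emph{Nonlinear Anal.} 51.
\item Liu, W., R\"ockner, M. (2015). \emph{Stochastic Partial Differential Equations: An Introduction}. Springer.
\item R\"ockner, M., Shang, S., Zhang, T. (2024). Well-posedness of stochastic partial differential equations with fully local monotone coefficients. \emph{Math. Ann.} 390. Statement numbers refer to arXiv:2206.01107.
\item Wang, F.-Y. (2007). Harnack inequality and applications for stochastic generalized porous media equations. \emph{Ann. Probab.} 35.
\item Zong, G. (2025). Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients. arXiv:2501.02027.
\end{list}}

\end{document}
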